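\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\card}{card}
\allowdisplaybreaks

\begin{document}

\title{On two-sided generic chaining bounds under marginal constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60E15; 60G17; 60G70}
\keywords{$\varphi$-sub-Gaussian process; Generic chaining; Tail probability; Frostman lemma; Upper functions.}

\begin{abstract}
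Let $\varphi$ be an Orlicz $N$-function satisfying the $Q$-condition. We consider the class of processes on a metric space $(T,d)$ whose increments are $\varphi$-sub-Gaussian with respect to $d$ and whose marginals obey given $L_p$ or $\varphi$-sub-Gaussian bounds. We construct a chaining functional that estimates, from above and from below, the largest $p$-th moment or tail of the supremum over this class. The two estimates differ only by a constant rescaling of $d$ and a constant factor in the $p$-th moment or in the probability. The marginal bounds are not rescaled. The constants are numerical in the upper estimates and depend on one parameter of $\varphi$ in the lower ones. This sharpens the main theorem of Chen, Li, Liu and Wang and supplies a converse to it. We also treat arbitrary marginal tail bounds together with mixed-tail increments, and we find the metric spaces on which Borell's inequality extends to sub-Gaussian processes.
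\end{abstract}

\maketitle

\section{Introduction}

Let $(X_t)_{t\in T}$ be a real-valued stochastic process. This paper is concerned with
$$\E\sup_{t\in T}|X_t|^p\quad(p\ge1)\qquad\text{and}\qquad \PP\Big(\sup_{t\in T}|X_t|>u\Big).$$
These and all similar quantities are computed on finite subsets of $T$, after which the supremum over the subsets is taken. For a centered Gaussian process, Talagrand \cite{T87,Tbook} proved that $\E\sup_tX_t\asymp\gamma_2(T,d)$, where $d$ is the canonical distance. The upper bound uses only the tails of the increments. For general Orlicz increment conditions, necessary conditions and sufficient conditions for boundedness were found by Talagrand \cite{T90}, and the upper bound was strengthened by Bednorz \cite{Bed}. Dirksen \cite{Dir} obtained bounds on all moments for $\psi_\alpha$ and mixed-tail increments.

Chen, Li, Liu and Wang \cite{CLLW} studied $\varphi$-sub-Gaussian processes with the distance $d(s,t)=\tau_\varphi(X_s-X_t)$. Let $\psi$ be the inverse of the convex conjugate $\varphi^*$, and put
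$$\tilde\gamma_{\varphi,p}(T,d)=\inf_{\card T_n\le 2^{2^n}}\ \sup_{t\in T}\sum_{n\ge\lfloor\log_2p\rfloor}\psi(2^n)\,d(t,T_n).$$
Their main result \cite[Theorem 4.1]{CLLW} is that, for $t_0\in T$,
\begin{equation}\label{source}
\Big\|\sup_{t\in T}|X_t|\Big\|_p\le C\tilde\gamma_{\varphi,p}(T,d)+2\sup_{t\in T}\|X_t-X_{t_0}\|_p+\|X_{t_0}\|_p .
\end{equation}
It comes with a tail bound at level $e^{-p}$ whose threshold is $C\tilde\gamma_{\varphi,p}(T,d)+C(p+\sqrt p)\Delta(T)$, where $\Delta(T)$ is the diameter.

A constant factor in such a bound becomes a factor $C^p$ in the $p$-th moment, and it changes the exponent of the tail probability. Such factors are also present in the recent pointwise bounds of Xu \cite{Xu} and Hu and Simchi-Levi \cite{HS}, in the comparison theorems of Liu \cite{Liu} and van Handel \cite{vH}, and in the two-sided bounds for canonical processes of Hu, Wang and Wu \cite{HWW}. Upper bounds that keep the exponent are known, see Buldygin and Kozachenko \cite{BK}. The closest to our work is that of Ostrovsky and Rogover \cite{OR}. Under a local chaining condition, they bound the tail by $e^{-\varphi^*(u)}$ times a multiple of a covering number, when $\sup_t\tau_\varphi(X_t)=1$. Their bound uses one radius for the whole index set and only the largest marginal norm. In the Gaussian case, Mourtada \cite{Mou} combined covering numbers with local widths to determine, up to a constant factor, the logarithm of an exponential moment of the supremum. Finally, if no increment condition is imposed, the union bound cannot be improved, see Lai and Robbins \cite{LR}.

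These results lead us to ask for the best bound that follows from the marginals and the increments together. Our answer is easiest to state for finite $T$. For sets $T_j\subset T$ with $\log\card T_j\le\varphi^*(2^j\psi(p))$, let
$$\rho(t,s)=\psi(p)\inf_{k\ge0}\Big\{2^kd(t,s)+\sum_{j\ge k}2^jd(t,T_j)\Big\}.$$
For positive functions $m,\sigma$ on $T$ and $\theta>0$, define
\begin{align}
M_\theta&=\inf\ \max_{t\in T}\ \min_{s\in T}\Big\{m(s)\,\nu(s)^{-1/p}+\theta\rho(t,s)\Big\},\label{Mfin}\\
Q_\theta&=\inf\ \max_{t\in T}\ \min_{s\in T}\Big\{\sigma(s)\,\psi\Big(p+\log\frac1{\nu(s)}\Big)+\theta\rho(t,s)\Big\},\label{Qfin}
\end{align}
where the infima are over the sets $T_j$ and the probability measures $\nu$ on $T$. Let $\varphi$ be any $N$-function with the $Q$-condition, and let $X$ range over the processes with $\tau_\varphi(X_s-X_t)\le d(s,t)$. Under the constraints $\|X_t\|_p\le m(t)$, we prove that
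$$\tfrac12M_{\theta_0}^p\le\sup_X\E\sup_{t\in T}|X_t|^p\le3M_{16}^p .$$
Under the constraints $\tau_\varphi(X_t)\le\sigma(t)$, we prove that for $0<u<Q_{\theta_0}$,
$$\sup_X\PP\Big(\sup_{t\in T}|X_t|>Q_{16}\Big)\le3e^{-p},\qquad \sup_X\PP\Big(\sup_{t\in T}|X_t|\ge u\Big)\ge\kappa e^{-p-1}.$$
Here $\theta_0=10^{-4}\sqrt\kappa$, and $\kappa\in(0,1]$ is a parameter of $\varphi$ that equals $1$ under the normalization used in \cite{CLLW}. The marginal terms, including the weights $\nu$, enter both sides with the same constant. No $\Delta_2$-condition is needed, and Theorem \ref{main} covers infinite $T$ as well. Theorem \ref{general} is a version for arbitrary marginal tail bounds, in which the two probabilities are $e^{-p}+e^{-3p}$ and $e^{-p}$.

The main difficulty lies in the lower bounds, because the total weight in a union bound has to be matched without loss. We do this with a Frostman-type theorem for a non-symmetric chaining distance. Its proof combines Kakutani's fixed point theorem with the primal-dual method for covering problems. The greedy ordering is modelled on Hoffman, Kolen and Sakarovitch \cite{HKS}. The idea of keeping the costs exact while enlarging the distances comes from Jain and Vazirani \cite{JV} and Charikar and Panigrahy \cite{CP}. For related uses of duality, see Howroyd \cite{How} on Frostman's lemma and Borst, Dadush, Olver and Sinha \cite{BDOS} on majorizing measures.

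Throughout, a distance is finite and may vanish at distinct points, and $x_+=\max\{x,0\}$. Section 2 contains two lemmas on $\varphi$-sub-Gaussian variables. In Section 3 we define the functionals and prove the Frostman-type theorem. The main results are stated and proved in Section 4. Applications follow in Section 5, and Section 6 discusses the scope of the results.

\section{$\varphi$-sub-Gaussian random variables}

We first recall some standard notions from \cite{BK}.

\begin{definition}
An Orlicz $N$-function is an even convex function $\varphi:\mathbb R\to[0,\infty)$, vanishing only at $0$, such that $\varphi(x)/x$ tends to $0$ as $x\to0$ and to $\infty$ as $x\to\infty$. It satisfies the $Q$-condition if $\liminf_{x\to0}\varphi(x)/x^2>0$. A random variable $\xi$ is $\varphi$-sub-Gaussian if
$$\tau_\varphi(\xi)=\inf\{a\ge0:\ \E e^{\lambda\xi}\le e^{\varphi(a\lambda)}\text{ for all }\lambda\in\mathbb R\}<\infty .$$
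\end{definition}

From now on, $\varphi$ is an $N$-function with the $Q$-condition. Its conjugate $\varphi^*(x)=\sup_y(xy-\varphi(y))$ is again an $N$-function, and $\psi=\varphi^{*(-1)}$ is the inverse of $\varphi^*$ on $[0,\infty)$. For $x\ge0$ and $y\ge1$, convexity gives
$$\varphi(yx)\ge y\varphi(x),\qquad\varphi^*(yx)\ge y\varphi^*(x),\qquad\psi(yx)\le y\psi(x).$$
If $\tau_\varphi(\xi)\le\sigma$, then Chernoff's bound gives
\begin{equation}\label{chernoff}
\PP(|\xi|>\sigma x)\le2e^{-\varphi^*(x)},\qquad x\ge0 .
\end{equation}

Let $x_0>0$ satisfy $\varphi(x_0)=1$, and set
\begin{equation}\label{kappa}
\kappa=\inf_{0<y\le1}\frac{\varphi(x_0y)}{y^2}\in(0,1].
\end{equation}
If $\varphi(x)=x^2/2$ for $|x|\le\sqrt2$, then $\kappa=1$. Replacing $\varphi$ by $\varphi(x_0\,\cdot)$ multiplies $\psi$ by $x_0$, divides $\tau_\varphi$ by $x_0$ and preserves $\kappa$. In the two proofs below we may therefore assume that $x_0=1$. Then $\varphi(y)\ge\kappa y^2$ for $|y|\le1$, and $\varphi(y)\ge|y|$ for $|y|\ge1$.

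The first lemma is the usual converse to \eqref{chernoff}, with an explicit constant.

\begin{lemma}\label{tailtau}
If $\xi$ is symmetric and $\PP(|\xi|>\psi(x))\le2e^{-x}$ for all $x\ge0$, then $\tau_\varphi(\xi)\le8/\sqrt\kappa$.
\end{lemma}

\begin{proof}
Since $\PP(\varphi^*(\xi)>x)\le\min\{1,2e^{-x}\}$, we have $\E e^{\varphi^*(\xi)/2}\le2\sqrt2<3$. Young's inequality then gives $\E e^{|\lambda\xi|}\le3e^{\varphi(2\lambda)/2}$. If $|\lambda|\ge1/2$, then $\varphi(2\lambda)\ge1$, and so $\log\E e^{\lambda\xi}\le2\varphi(2\lambda)\le\varphi(4\lambda)$. If $|\lambda|\le1/2$, we expand the exponential and use $\E\xi=0$ to get
$$\E e^{\lambda\xi}-1\le4\lambda^2\big(\E e^{|\xi|/2}-1\big)\le16\lambda^2\le\min\{64\lambda^2,8|\lambda|\}\le\varphi(8\lambda/\sqrt\kappa).\qedhere$$
\end{proof}

We cannot afford the constant of Lemma \ref{tailtau} for the marginals. The second lemma avoids it by doubling the gap between a variable and its upper bound.

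\begin{lemma}\label{double}
Let $p\ge1$ and $u,m,\sigma>0$. Let $\zeta\ge0$ and $0\le Y\le(u-2\zeta)_+$ be random variables.
\begin{itemize}
\item[(i)] If $\PP(u-\zeta>a)\le(m/a)^p$ for all $a>0$, then $\E Y^p\le2m^p$.
\item[(ii)] Suppose that $\PP(u-\zeta>a)\le e^{p-\varphi^*(a/\sigma)}$ for all $a>0$. Let $\varepsilon\in\{-1,0,1\}$ be symmetric and independent of $Y$, with $\PP(\varepsilon\ne0)=\kappa e^{-p-1}$. Then $\tau_\varphi(\varepsilon Y)\le\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $Y\le u$, and $\PP(Y>y)\le\PP(u-\zeta>(u+y)/2)$ for $0<y<u$. In case (i), the inequality $(u+y)/2\ge\sqrt{uy}$ gives
$$\E Y^p\le m^p\int_0^upy^{p-1}(uy)^{-p/2}\,dy=2m^p .$$
In case (ii), let $\lambda>0$. Since $\varphi^*(a/\sigma)\ge\lambda a-\varphi(\lambda\sigma)$,
$$\E e^{\lambda Y}-1=\int_0^u\lambda e^{\lambda y}\PP(Y>y)\,dy\le e^{p+\varphi(\lambda\sigma)}\int_0^u\lambda e^{-\lambda(u-y)/2}\,dy\le2e^{p+\varphi(\lambda\sigma)} .$$
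As $\cosh x-1\le(e^x-1)/2$ for $x\ge0$, the even function $g(\lambda)=\E e^{\lambda\varepsilon Y}-1$ satisfies
$$g(\lambda)=\kappa e^{-p-1}\E(\cosh\lambda Y-1)\le\kappa e^{\varphi(\lambda\sigma)-1}.$$
If $\lambda\sigma\ge1$, then $\varphi(\lambda\sigma)\ge1$ and the right side is at most $e^{\varphi(\lambda\sigma)}-1$. If $\lambda\sigma\le1$, we use that $g(\lambda)/\lambda^2$ is nondecreasing for $\lambda>0$. This gives $g(\lambda)\le(\lambda\sigma)^2g(1/\sigma)\le\kappa(\lambda\sigma)^2\le\varphi(\lambda\sigma)$.
\end{proof}

\section{Chaining functionals with marginal costs}

We work with a sequence of distances, so that $\varphi$-sub-Gaussian and mixed-tail increments are treated together.

\begin{definition}
Let $p\ge1$ and $A\ge2$. A \emph{scale} on $T$ with parameters $p$ and $A$ consists of numbers $h_k$ and distances $d_k$ on $T$, $k\ge0$, such that
$$h_0=p,\qquad h_{k+1}\ge2h_k,\qquad 2d_k\le d_{k+1}\le Ad_k .$$
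A process is \emph{controlled} by the scale if
$$\PP\big(|X_s-X_t|>d_k(s,t)\big)\le2e^{-h_k}\qquad\text{for all }s,t\in T,\ k\ge0 .$$
The \emph{$\varphi$-scale} of $(T,d)$ at level $p$ is given by $h_k=\varphi^*(2^k\psi(p))$ and $d_k=2^k\psi(p)d=\psi(h_k)d$. It has $A=2$.
\end{definition}

If $\tau_\varphi(X_s-X_t)\le d(s,t)$, then \eqref{chernoff} gives, for the $\varphi$-scale,
\begin{equation}\label{strong}
\PP\big(|X_s-X_t|>yd_k(s,t)\big)\le2e^{-yh_k},\qquad y\ge1 .
\end{equation}
Every scale satisfies $d_i\le d_{i+1}-d_i$, and therefore
\begin{equation}\label{geom}
d_j+\sum_{j\le i<k}d_i\le d_k,\qquad j\le k .
\end{equation}

\begin{definition}
A sequence $\cT=(T_j)_{j\ge0}$ of nonempty subsets of $T$ is \emph{admissible} for the scale if $\card T_j\le e^{h_j}$ for all $j$. We then put
$$\rho_\cT(t,s)=\inf_{k\ge0}\Big\{d_k(t,s)+\sum_{j\ge k}d_j(t,T_j)\Big\}.$$
\end{definition}

Thus $\rho_\cT(t,s)$ is the price of chaining from $t$ down to some level $k$ and then jumping to $s$. It is a non-symmetric relative of the minorizing metric of Kwapie\'n and Rosi\'nski \cite{KR}.

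\begin{definition}\label{envdef}
A \emph{cost} is any function $w:T\times(0,\infty)\to[0,\infty)$. Given $\theta>0$, a function $b:T\to(0,\infty)$ is a \emph{$\theta$-envelope} for $w$ if the following holds. For every nonempty finite $F\subset T$ there are an admissible sequence $\cT$ and a nonempty finite set $\cS\subset T\times(0,\infty)$ with
\begin{equation}\label{env}
\sum_{(s,a)\in\cS}w(s,a)\le1,\qquad\min_{(s,a)\in\cS}\big\{a+\theta\rho_\cT(t,s)\big\}\le b(t)\quad\text{for all }t\in F .
\end{equation}
The functional $\Gamma_\theta(w)\in[0,\infty]$ is the infimum of the positive constants that are $\theta$-envelopes for $w$. For the $\varphi$-scale at level $p$ and functions $m,\sigma:T\to(0,\infty)$, we write
\begin{align*}
M_\theta&=\Gamma_\theta(w)\quad\text{with}\quad w(s,a)=(m(s)/a)^p,\\
Q_\theta&=\Gamma_\theta(w)\quad\text{with}\quad w(s,a)=e^{p-\varphi^*(a/\sigma(s))}.
\end{align*}
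\end{definition}

For finite $T$, solving $w(s,a)=\nu(s)$ for $a$ gives \eqref{Mfin} and \eqref{Qfin}. Changing $\theta$ amounts to rescaling the distances while keeping the cost.

We also need a version of $\rho_\cT$ built from a measure. Let $F\subset T$ be finite, and let $\mu$ be a probability measure on $F$ that charges every point of $F$. Write $B_k(t,x)=\{v\in F:d_k(t,v)\le x\}$. For $t\in F$ and $s\in T$, put
\begin{gather*}
r_k(t)=\int_0^\infty\Big(1-\tfrac12e^{h_k}\mu(B_k(t,x))\Big)_+dx,\qquad R_k(t)=\sum_{j\ge k}r_j(t),\\
\rho_\mu(t,s)=\min_{k\ge0}\big\{d_k(t,s)+R_k(t)\big\}.
\end{gather*}
The integrand vanishes once $B_k(t,x)=F$, because $e^{h_k}>2$. Moreover, $r_k(t)=0$ whenever $e^{h_k}\mu(\{t\})\ge2$. Hence all these quantities are finite and the minimum is attained. The number $r_k(t)$ is a distance to a measure in the spirit of \cite{CCM}. We use it in place of the radius of a ball of given mass because it is continuous in $\mu$.

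\begin{lemma}\label{basic}
The following statements hold for $t,v\in F$, $s\in T$ and $k\ge0$.
\begin{itemize}
\item[(i)] If $0\le x<r_k(t)$, then $\mu(B_k(t,x))<2e^{-h_k}$.
\item[(ii)] There is an admissible $\cT$ with $\rho_\cT\le4\rho_\mu$ on $F\times T$.
\item[(iii)] $\rho_\mu(t,t)=0$ and $\rho_\mu(t,s)\le\rho_\mu(t,v)+\rho_\mu(v,s)$.
\item[(iv)] If $R_0(t)\le R_0(v)$, then $R_k(t)\le R_k(v)+d_k(t,v)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Otherwise the integrand vanishes on $[x,\infty)$, so that $r_k(t)\le x$.

(ii) We have $\mu(B_k(t,2r_k(t)))\ge e^{-h_k}$. Indeed, if this failed, then since $F$ is finite the integrand would exceed $1/2$ on $[0,x]$ for some $x>2r_k(t)$, which is impossible. Go through $F$ in nondecreasing order of $r_k$, and put $t$ into $T_k$ if $B_k(t,2r_k(t))$ is disjoint from the corresponding balls of the points already chosen. Then $\card T_k\le e^{h_k}$, and $d_k(t,T_k)\le4r_k(t)$ for all $t\in F$.

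(iii) The first assertion holds because $R_k(t)=0$ for large $k$. The inclusion $B_i(v,x)\subset B_i(t,x+d_i(t,v))$ shows that
\begin{equation}\label{lip}
|r_i(t)-r_i(v)|\le d_i(t,v).
\end{equation}
Let $k$ and $j$ attain the minima in $\rho_\mu(t,v)$ and $\rho_\mu(v,s)$, respectively. If $k\le j$, then
$$\rho_\mu(t,s)\le d_k(t,s)+R_k(t)\le\rho_\mu(t,v)+d_j(v,s)\le\rho_\mu(t,v)+\rho_\mu(v,s).$$
If $k>j$, then \eqref{lip} and \eqref{geom} give
\begin{align*}
d_j(t,s)+R_j(t)&\le d_j(v,s)+R_j(v)+R_k(t)+d_j(t,v)+\sum_{j\le i<k}d_i(t,v)\\
&\le\rho_\mu(v,s)+\rho_\mu(t,v).
\end{align*}

(iv) By \eqref{lip} and \eqref{geom}, $R_k(t)-R_k(v)\le\sum_{i<k}(r_i(v)-r_i(t))\le d_k(t,v)$.
\end{proof}

Since $\rho_\mu$ is not symmetric, the Vitali covering argument does not apply directly to the sets $\{t:\rho_\mu(t,s)<x\}$. The next lemma is the substitute. It applies when the common point of the two sets has the larger value of $R_0$.

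\begin{lemma}\label{exchange}
Let $\eta>0$ and $b:F\to(0,\infty)$. Assume that $b$ is constant or that $A=2$. Put
$$D(s,a)=\{t\in F:\ a+7\eta\rho_\mu(t,s)<b(t)\}.$$
Let $t,v\in F$ satisfy $R_0(t)\le R_0(v)$ and $b(v)\le b(t)+\eta\rho_\mu(v,t)$. If $t,v\in D(s,a)$, $v\in D(s',a')$ and $a'\le a$, then
$$a'+\eta\rho_\mu(t,s')\le b(t).$$
\end{lemma}

\begin{proof}
Suppose first that $b$ is constant, and let $\delta=(b-a')/(7\eta)$. Each of $\rho_\mu(t,s)$, $\rho_\mu(v,s)$ and $\rho_\mu(v,s')$ is less than $\delta$. Choose a minimizing index for each, and let $k$ be the smallest of the three. Then $d_k(t,s)$, $d_k(v,s)$ and $d_k(v,s')$ are less than $\delta$, and so is one of $R_k(t)$ and $R_k(v)$. By Lemma \ref{basic}(iv), $R_k(t)<3\delta$ in both cases. Hence $\rho_\mu(t,s')\le d_k(t,s')+R_k(t)<6\delta$, which suffices.

Suppose now that $A=2$, so that $d_k=2^kd_0$. For $z\in F$ we have $\rho_\mu(z,\cdot)=I_z(d_0(z,\cdot))$, where $I_z(x)=\min_k\{2^kx+R_k(z)\}$. The function $I_z$ is nondecreasing, and $I_z(yx)\le yI_z(x)$ for $y\ge1$. By Lemma \ref{basic}(iv), $I_t(x)\le I_v(x+d_0(t,v))$. Let $\delta=\max\{d_0(v,s),d_0(v,s')\}$.

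If $\delta\le d_0(t,s)$, then $d_0(t,s')\le3d_0(t,s)$, and
$$a'+\eta\rho_\mu(t,s')\le a+3\eta\rho_\mu(t,s)\le b(t).$$
If $\delta>d_0(t,s)$, then $d_0(t,v)\le2\delta$ and $d_0(t,s')\le3\delta$. Thus $\rho_\mu(t,s')\le I_v(5\delta)\le5I_v(\delta)$ and $\rho_\mu(v,t)\le2I_v(\delta)$. Since $v$ lies in both sets and $a'\le a$,
$$a'+7\eta I_v(\delta)<b(v)\le b(t)+2\eta I_v(\delta).$$
Therefore $a'+\eta\rho_\mu(t,s')\le a'+5\eta I_v(\delta)\le b(t)$.
\end{proof}

We can now prove the Frostman-type theorem on which all our lower bounds rest. Its essential feature is the absence of a constant on the right side of \eqref{frost}.

\begin{theorem}\label{frostman}
Let $w$ be a cost, $\theta>0$ and $b:T\to(0,\infty)$. Assume that $b$ is constant or that $A=2$. If $b$ is not a $\theta$-envelope for $w$, then there are a finite set $F\subset T$ and probability measures $\mu,\nu$ on $F$ such that $\mu$ charges every point of $F$, $\nu\le2\mu$, and
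\begin{equation}\label{frost}
\nu\big\{t\in F:\ b(t)-28\theta\rho_\mu(t,s)>a\big\}\le w(s,a)\qquad\text{for all }s\in T,\ a>0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix a finite set $F$ for which \eqref{env} cannot be achieved, and let $\eta=4\theta$. In Steps 1--3 we fix any probability measure $\mu$ charging every point of $F$ and find a probability measure $\nu$ satisfying \eqref{frost}. The set in \eqref{frost} is the set $D(s,a)$ of Lemma \ref{exchange}. Step 4 adds the condition $\nu\le2\mu$.

\emph{Step 1: removing redundant points.} Let
$$F_0=\{v\in F:\ b(v)\le b(t)+\eta\rho_\mu(v,t)\text{ for all }t\in F\}.$$
Given $t\in F$, let $v$ minimize $b(v)+\eta\rho_\mu(t,v)$ over $F$. By Lemma \ref{basic}(iii), $v\in F_0$ and $b(v)+\eta\rho_\mu(t,v)\le b(t)$. By the same lemma,
\begin{equation}\label{prune}
a+\eta\rho_\mu(v,s)\le b(v)\quad\Longrightarrow\quad a+\eta\rho_\mu(t,s)\le b(t).
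\end{equation}

\emph{Step 2: a greedy measure.} Write $F_0=\{t_1,\dots,t_N\}$ with $R_0(t_1)\ge\dots\ge R_0(t_N)$. Define successively
$$y_j=\inf\Big\{w(s,a)-\sum_{i<j,\ t_i\in D(s,a)}y_i\ :\ (s,a)\text{ such that }t_j\in D(s,a)\Big\}.$$
The pair $(t_j,b(t_j)/2)$ is allowed, so $y_j<\infty$. By induction on $j$, we have $y_j\ge0$ and
$$\sum_{i\le j,\ t_i\in D(s,a)}y_i\le w(s,a)\qquad\text{for all }(s,a).$$
Let $y=\sum_jy_j$. If $y\ge1$, then $\nu=y^{-1}\sum_jy_j\delta_{t_j}$ satisfies \eqref{frost}.

\emph{Step 3: proof that $y\ge1$.} Suppose that $y<1$. For each $j$, choose $(s_j,a_j)$ such that $t_j\in D(s_j,a_j)$ and
$$w(s_j,a_j)\le\sum_{i\in J_j}y_i+\frac{1-y}N,\qquad\text{where }J_j=\{i\le j:\ t_i\in D(s_j,a_j)\}.$$
Go through the indices $j$ in nondecreasing order of $a_j$, and keep $j$ if $J_j$ is disjoint from $J_l$ for all previously kept $l$. Let $\cS$ consist of the pairs $(s_l,a_l)$ with $l$ kept. By disjointness, the total cost of $\cS$ is at most $y+(1-y)=1$.

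For every $j$ there are a kept index $l$ with $a_l\le a_j$ and an index $i\in J_j\cap J_l$. (If $j$ is kept, take $i=l=j$.) Since $i\le j$, we have $R_0(t_j)\le R_0(t_i)$. Since also $t_i\in F_0$, Lemma \ref{exchange} applies to $t=t_j$ and $v=t_i$. It gives
$$a_l+\eta\rho_\mu(t_j,s_l)\le b(t_j).$$
By \eqref{prune}, $\min_{(s,a)\in\cS}\{a+4\theta\rho_\mu(t,s)\}\le b(t)$ for all $t\in F$. Lemma \ref{basic}(ii) now yields \eqref{env}, contrary to the choice of $F$.

\emph{Step 4: a fixed point.} Let $\mathcal P$ be the simplex of probability measures on $F$. For $\nu\in\mathcal P$, let $\bar\nu$ be the average of $\nu$ and the uniform measure. Let $\Phi(\nu)$ be the set of elements of $\mathcal P$ that satisfy \eqref{frost} with $\mu=\bar\nu$. This set is closed and convex, and it is nonempty by Steps 1--3.

For $\mu=\bar\nu$, each $r_k(t)$ is continuous in $\nu$ and vanishes when $e^{h_k}\ge4\card F$. So $\nu\mapsto\rho_{\bar\nu}(t,s)$ is continuous. Let $\nu_n\to\nu$ and $\nu_n'\to\nu'$ with $\nu_n'\in\Phi(\nu_n)$, and fix $(s,a)$. The finite set $D(s,a)$ is defined by a strict inequality. Hence the set formed with $\bar\nu$ is contained in the one formed with $\bar\nu_n$ for large $n$, and its $\nu'$-measure is at most $w(s,a)$. Thus $\Phi$ has a closed graph.

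Kakutani's theorem \cite{Kak} states that a map from a simplex to its nonempty closed convex subsets, with closed graph, has a point $\nu\in\Phi(\nu)$. This $\nu$ and $\mu=\bar\nu$ have the required properties.
\end{proof}

\section{Two-sided moment and tail bounds via generic chaining}

Let $\cX$ denote the class of processes $(X_t)_{t\in T}$, on arbitrary probability spaces, such that $\tau_\varphi(X_s-X_t)\le d(s,t)$ for all $s,t\in T$.

\begin{theorem}\label{main}
Let $\varphi$ be an Orlicz $N$-function satisfying the $Q$-condition, let $d$ be a distance on a nonempty set $T$, and let $p\ge1$ and $m,\sigma:T\to(0,\infty)$. Put $\theta_0=10^{-4}\sqrt\kappa$, with $\kappa$ as in \eqref{kappa}.
\begin{itemize}
\item[(i)] If $X$ ranges over the processes in $\cX$ with $\|X_t\|_p\le m(t)$ for all $t$, then
$$\frac12M_{\theta_0}^p\le\sup_X\E\sup_{t\in T}|X_t|^p\le3M_{16}^p .$$
\item[(ii)] Every $X\in\cX$ with $\tau_\varphi(X_t)\le\sigma(t)$ for all $t$ satisfies
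$$\PP\Big(\sup_{t\in T}|X_t|>Q_{16}\Big)\le3e^{-p}.$$
For each $0<u<Q_{\theta_0}$, some process of this kind satisfies
$$\PP\Big(\sup_{t\in T}|X_t|\ge u\Big)\ge\kappa e^{-p-1}.$$
\end{itemize}
\end{theorem}

When the constraints are placed on tails instead of Laplace transforms, the marginal bounds may be arbitrary and the two probabilities almost coincide.

\begin{theorem}\label{general}
Fix a scale with parameters $p$ and $A$. Let $G_s:(0,\infty)\to[0,1]$, $s\in T$, be arbitrary functions, and put $w(s,a)=e^pG_s(a)$. Consider the processes that are controlled by the scale and satisfy $\PP(|X_s|>a)\le G_s(a)$ for all $s\in T$ and $a>0$. Let $b:T\to(0,\infty)$.
\begin{itemize}
\item[(i)] If $b$ is a $2A^3$-envelope for $w$, then every such process satisfies
$$\PP\big(|X_t|>b(t)\text{ for some }t\in T\big)\le e^{-p}+e^{-3p}.$$
\item[(ii)] Assume that $b$ is constant or that $A=2$. If $b$ is not a $(28A^2)^{-1}$-envelope for $w$, then some such process satisfies
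$$\PP\big(|X_t|\ge b(t)\text{ for some }t\in T\big)=e^{-p}.$$
It can be chosen symmetric and identically zero outside an event of probability $e^{-p}$.
\end{itemize}
\end{theorem}

The proofs use two more lemmas. The first is the chaining step. In it, each point of each net chooses one element of $\cS$ in advance. As a result, the union bound for the increments does not depend on the size of $\cS$.

\begin{lemma}\label{chain}
Let $X$ be controlled by a scale, let $\cT$ be admissible, and let $\cS\subset T\times(0,\infty)$ be finite and nonempty. Put $W=\max_{(s,a)\in\cS}|X_s|/a$. There is a random variable $V\ge0$ with $\PP(V>1)\le e^{-3p}$ such that
\begin{equation}\label{pointwise}
|X_t|\le\max\{V,W\}\min_{(s,a)\in\cS}\big\{a+2A^3\rho_\cT(t,s)\big\}\quad\text{a.s.}
\end{equation}
for every $t$ at which the minimum is finite. If \eqref{strong} holds, then $\E V^p\le2$.
\end{lemma}

\begin{proof}
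For $v\in T_j$, let $(s_j(v),a_j(v))$ minimize $a+d_{j+3}(v,s)$ over $(s,a)\in\cS$. Put
$$\Pi_j=(T_j\times T_{j+1})\cup\{(v,s_j(v)):v\in T_j\},\qquad V=\sup_{j\ge0}\max_{(v,v')\in\Pi_j}\frac{|X_v-X_{v'}|}{d_{j+3}(v,v')}.$$
If a denominator vanishes, then $d_k(v,v')=0$ for all $k$, so $X_v=X_{v'}$ a.s., and we read the ratio as $0$. We have $\card\Pi_j\le2e^{3h_{j+1}/2}$, $h_{j+3}\ge4h_{j+1}$ and $h_{j+1}\ge2^{j+1}p$. Hence
$$\PP(V>y)\le4\sum_{j\ge0}e^{-5yh_{j+1}/2}\le\frac{4e^{-5py}}{1-e^{-5}}\le e^{-3py}$$
for $y=1$, and for all $y\ge1$ under \eqref{strong}. In the latter case,
$$\E V^p\le1+\int_1^\infty py^{p-1}e^{-3py}\,dy\le2 .$$

Now fix $t$ with $\sum_jd_j(t,T_j)<\infty$, and let $\pi_j$ be a point of $T_j$ nearest to $t$ for $d_j$. By the Borel--Cantelli lemma, almost surely $|X_t-X_{\pi_j}|\le d_j(t,T_j)$ for all large $j$. So $X_{\pi_j}\to X_t$ a.s. Let $U=\max\{V,W\}$. For $k\ge0$ and $(s,a)\in\cS$, the choice of $s_k(\pi_k)$ gives
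\begin{align*}
|X_{\pi_k}|&\le U\big(a_k(\pi_k)+d_{k+3}(\pi_k,s_k(\pi_k))\big)\le U\big(a+d_{k+3}(\pi_k,s)\big)\\
&\le U\big(a+A^3d_k(t,s)+A^3d_k(t,T_k)\big).
\end{align*}
For $j\ge k$,
$$|X_{\pi_{j+1}}-X_{\pi_j}|\le UA^3\big(d_j(t,T_j)+d_{j+1}(t,T_{j+1})\big).$$
Adding these inequalities and optimizing over $k$ and $(s,a)$ proves \eqref{pointwise}.
\end{proof}

The second lemma provides the extremal processes. They decrease with the distance from a random point, a familiar device for proving necessary conditions, cf.\ \cite{T90}.

\begin{lemma}\label{cone}
Let $\mu,\nu$ be probability measures on a finite set $F\subset T$, such that $\mu$ charges every point of $F$ and $\nu\le2\mu$. Let $Z$ have law $\nu$. Let $\varepsilon\in\{-1,0,1\}$ be symmetric and independent of $Z$, with $\PP(\varepsilon\ne0)\le e^{-p}$. With $r_k$ formed from $\mu$, put
$$C_s=d_0(Z,s)+\sum_{k\ge0}\min\big\{d_k(Z,s),\,r_k(Z)/2\big\},\qquad s\in T .$$
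Then $C_Z=0$ and $C_s\ge\rho_\mu(Z,s)/A$. Moreover, for all $s,t\in T$ and $k\ge0$,
\begin{equation}\label{coneinc}
\PP\big(|\varepsilon|\,|C_s-C_t|>Ad_k(s,t)\big)\le2e^{-h_k}.
\end{equation}
\end{lemma}

\begin{proof}
Clearly $C_Z=0$. Let $H_j(s)=\{z\in F:d_j(z,s)<r_j(z)/2\}$, which is empty for large $j$. If $Z$ lies in none of the sets $H_j(s)$, then $C_s=d_0(Z,s)+R_0(Z)/2\ge\rho_\mu(Z,s)/2$. Otherwise, let $k$ be the largest index with $Z\in H_k(s)$. Since $A\ge2$,
$$C_s\ge d_k(Z,s)+\frac{R_{k+1}(Z)}2\ge\frac{d_{k+1}(Z,s)+R_{k+1}(Z)}A\ge\frac{\rho_\mu(Z,s)}A .$$

If $H_j(s)$ is nonempty, let $z$ be a point of it farthest from $s$ for $d_j$. Then $H_j(s)\subset B_j(z,2d_j(z,s))$ and $2d_j(z,s)<r_j(z)$. Lemma \ref{basic}(i) gives $\nu(H_j(s))\le4e^{-h_j}$.

Suppose that $Z\notin H_j(s)\cup H_j(t)$ for all $j>k$. Then the terms of $C_s$ and $C_t$ with $j>k$ coincide, and by \eqref{geom},
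$$|C_s-C_t|\le d_0(s,t)+\sum_{j\le k}d_j(s,t)\le d_{k+1}(s,t)\le Ad_k(s,t).$$
Since $h_{k+i}\ge2ih_k$ for $i\ge1$, the probability in \eqref{coneinc} is at most
$$8e^{-p}\sum_{j>k}e^{-h_j}\le\frac{8e^{-1}e^{-2h_k}}{1-e^{-2}}\le\frac8{e^2-1}\,e^{-h_k}\le2e^{-h_k}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use the $\varphi$-scale, so that $A=2$ and $2A^3=16$. Let $w$ be the cost that defines $M_\theta$ in case (i) and $Q_\theta$ in case (ii).

\emph{Upper bounds.} We may assume that $\Gamma_{16}(w)<\infty$. Fix $u>\Gamma_{16}(w)$ and a finite set $F\subset T$. Choose $\cT$ and $\cS$ as in \eqref{env}, with $b=u$ and $\theta=16$. By \eqref{strong} and Lemma \ref{chain},
$$\max_{t\in F}|X_t|\le u\max\{V,W\}\quad\text{a.s.}$$
In case (i), $\E W^p\le\sum_\cS(m(s)/a)^p\le1$ and $\E V^p\le2$. Thus $\E\max_F|X_t|^p\le3u^p$. In case (ii), \eqref{chernoff} gives $\PP(W>1)\le2\sum_\cS e^{-\varphi^*(a/\sigma(s))}\le2e^{-p}$. Thus $\PP(\max_F|X_t|>u)\le3e^{-p}$. It remains to let $u$ decrease to $\Gamma_{16}(w)$.

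\emph{Lower bounds.} Let $0<u<\Gamma_{\theta_0}(w)$. Take $F,\mu,\nu$ from Theorem \ref{frostman} with $b=u$ and $\theta=\theta_0$. Take $Z$, $\varepsilon$ and $C_s$ as in Lemma \ref{cone}, where $\PP(\varepsilon\ne0)\le e^{-p}$ will be fixed below. For $s\in T$, put
$$\zeta_s=28\theta_0\rho_\mu(Z,s),\qquad Y_s=(u-112\theta_0C_s)_+ .$$
By Lemma \ref{cone} and \eqref{frost},
\begin{equation}\label{Yprop}
Y_Z=u,\qquad Y_s\le(u-2\zeta_s)_+,\qquad\PP(u-\zeta_s>a)\le w(s,a).
\end{equation}

Fix $s,t\in T$, and let $\xi=\varepsilon(Y_s-Y_t)$. If $d(s,t)=0$, then $\xi=0$. In general, \eqref{coneinc} gives $\PP(|\xi|>224\theta_0\psi(h_k)d(s,t))\le2e^{-h_k}$ for all $k$. It follows that
$$\PP\big(|\xi|>448\theta_0\psi(x)d(s,t)\big)\le2e^{-x}\qquad\text{for all }x\ge0 .$$
Indeed, for $x\le p$ this holds because $\PP(\varepsilon\ne0)\le e^{-p}$. For $h_{k-1}<x\le h_k$ it holds because $2\psi(x)\ge2\psi(h_{k-1})=\psi(h_k)$. By Lemma \ref{tailtau}, and since $3584e<10^4$,
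\begin{equation}\label{incr}
\tau_\varphi(\varepsilon Y_s-\varepsilon Y_t)\le\frac{3584\,\theta_0}{\sqrt\kappa}\,d(s,t)\le\frac{d(s,t)}e .
\end{equation}

In case (i), let $\PP(\varepsilon\ne0)=e^{-p}/2$ and $X_s=e\,\varepsilon Y_s$. Then $X\in\cX$ by \eqref{incr}. By \eqref{Yprop} and Lemma \ref{double}(i),
$$\E|X_s|^p=\tfrac12\E Y_s^p\le m(s)^p,\qquad\E\max_{t\in F}|X_t|^p=\tfrac12u^p .$$
Letting $u$ increase to $M_{\theta_0}$ proves (i).

In case (ii), let $\PP(\varepsilon\ne0)=\kappa e^{-p-1}$ and $X_s=\varepsilon Y_s$. Then $X\in\cX$ by \eqref{incr}, and $\tau_\varphi(X_s)\le\sigma(s)$ by \eqref{Yprop} and Lemma \ref{double}(ii). Finally, $\max_F|X_t|=u$ whenever $\varepsilon\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
(i) Given a finite set $F$, choose $\cT$ and $\cS$ as in \eqref{env} with $\theta=2A^3$. In Lemma \ref{chain}, we have $\PP(W>1)\le\sum_\cS G_s(a)\le e^{-p}$ and $\PP(V>1)\le e^{-3p}$. Outside these two events, almost surely $|X_t|\le b(t)$ for all $t\in F$.

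(ii) Apply Theorem \ref{frostman} with $\theta=(28A^2)^{-1}$, and Lemma \ref{cone} with $\PP(\varepsilon\ne0)=e^{-p}$. Put
$$X_s=\varepsilon\big(b(Z)-C_s/A\big)_+ .$$
This process is symmetric, and it is controlled by the scale because of \eqref{coneinc}. By \eqref{frost},
$$\PP(|X_s|>a)\le e^{-p}\,\nu\big\{t\in F:\ b(t)-A^{-2}\rho_\mu(t,s)>a\big\}\le G_s(a).$$
If $\varepsilon\ne0$, then $|X_Z|=b(Z)$. If $\varepsilon=0$, the process vanishes.
\end{proof}

\begin{remark}
The processes that give the lower bounds in Theorem \ref{main} are bounded and symmetric. In particular, each $X_t$ is $\varphi$-sub-Gaussian, so they belong to the class studied in \cite{CLLW}.
\end{remark}

\section{Examples and Applications}

\subsection{Comparison with the functional $\tilde\gamma_{\varphi,p}$}

The simplest choice in Definition \ref{envdef} uses one threshold $a$ and the index $k=0$. It leads to
$$\gamma^\circ_{\varphi,p}(T,d)=\inf_\cT\ \sup_{t\in T}\ \psi(p)\sum_{j\ge0}2^jd(t,T_j),$$
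where $\cT$ is admissible for the $\varphi$-scale at level $p$.

\begin{corollary}\label{simple}
We have $\gamma^\circ_{\varphi,p}(T,d)\le2\tilde\gamma_{\varphi,p}(T,d)$. Moreover, if $X\in\cX$, $1\le q\le p$ and $g=32\,\gamma^\circ_{\varphi,q}(T,d)\,\psi(p)/\psi(q)$, then
\begin{gather*}
\Big\|\sup_{t\in T}|X_t|\Big\|_p\le3^{1/p}\Big(e^{q/p}\sup_{t\in T}\|X_t\|_p+g\Big),\\
\PP\Big(\sup_{t\in T}|X_t|>\psi(p+q)\sup_{t\in T}\tau_\varphi(X_t)+g\Big)\le3e^{-p}.
\end{gather*}
\end{corollary}

\begin{proof}
The integers $n_j=\lfloor\log_2h_j\rfloor$ increase strictly, starting from $\lfloor\log_2p\rfloor$. If $\card T'_n\le2^{2^n}$, then the sets $T_j=T'_{n_j}$ are admissible. Since $2^j\psi(p)=\psi(h_j)\le2\psi(2^{n_j})$, the first assertion follows.

A sequence $\cT$ that is admissible at level $q$ is also admissible at level $p$, and
$$\min_{s\in T_0}\rho_\cT(t,s)\le2\psi(p)\sum_{j\ge0}2^jd(t,T_j).$$
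For constants $m,\sigma>0$, take $\cS=T_0\times\{a\}$ with $a=e^{q/p}m$ or $a=\sigma\psi(p+q)$. As $\card T_0\le e^q$, we obtain $M_{16}\le e^{q/p}m+g$ and $Q_{16}\le\sigma\psi(p+q)+g$. Now apply Theorem \ref{main}.
\end{proof}

With $q=p$ and $X_t-X_{t_0}$ in place of $X_t$, this recovers \eqref{source} up to numerical constants. In the tail bound, the term $C(p+\sqrt p)\Delta(T)$ becomes $\psi(2p)\Delta(T)$.

\begin{remark}
Even this special case can be finite when \eqref{source} is infinite. Let $\varphi^*(x)=e^{|x|}-|x|-1$ and $T=\prod_{n\ge1}\{1,\dots,2^{2^n}\}$. Let $d(s,t)=n^{-2}$, where $n$ is the first coordinate at which $s$ and $t$ differ. Given sets with $\card T'_n\le2^{2^n}$, choose $t$ such that, for every $n$, its $(n+1)$-th coordinate differs from that of each point of $T'_n$. Then $d(t,T'_n)\ge(n+1)^{-2}$ and $\psi(2^n)\ge n\log2$. Hence $\tilde\gamma_{\varphi,p}(T,d)=\infty$.

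On the other hand, let $T_j$ consist of the sequences whose coordinates of index at least $n_j$ equal $1$. These sets are admissible, $d(t,T_j)\le\max\{n_j,1\}^{-2}$, and $n_j\sim2^j\psi(p)/\log2$. Hence $\gamma^\circ_{\varphi,p}(T,d)<\infty$. The majorizing measure integrals of \cite{T90,Bed} also achieve this gain in the order of magnitude.
\end{remark}

\subsection{Borell's inequality for sub-Gaussian processes}

Let $\varphi(x)=x^2/2$ and $\sigma\equiv1$, and let $\cX_1$ be the class of $X\in\cX$ with $\tau_\varphi(X_t)\le1$ for all $t$. A bounded centered Gaussian process with variances at most $1$ satisfies Borell's inequality \cite{Bor}: for some $K$ and all $u>0$, $\PP(\sup_t|X_t|>u+K)\le2e^{-u^2/2}$. Theorem \ref{main} decides when an inequality of this form holds throughout $\cX_1$. Let $H(r)$ be the logarithm of the least number of closed balls of radius $r$ that cover $T$.

\begin{theorem}\label{borell}
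\begin{itemize}
\item[(i)] There is $K>0$ such that
\begin{equation}\label{bor}
\PP\Big(\sup_{t\in T}|X_t|>u+K\Big)\le3e^{-u^2/2}\qquad\text{for all }X\in\cX_1,\ u\ge\sqrt2,
\end{equation}
if and only if $H(r)=O(1/r)$ as $r\to0$.
\item[(ii)] Suppose that $H(r)\sim c(\log\frac1r)^\beta$ as $r\to0$, where $c,\beta>0$. Then for every fixed $\theta>0$, as $u=\sqrt{2p}\to\infty$,
$$Q_\theta=u+(c+o(1))\frac{(2\log u)^\beta}u .$$
Thus the two thresholds in Theorem \ref{main}(ii) agree to second order.
\end{itemize}
\end{theorem}

\begin{proof}
Let $u=\sqrt{2p}$. Then $\kappa=1$, $h_j=4^jp$, $d_j=2^jud$ and $w(s,a)=e^{(u^2-a^2)/2}$. We first estimate $Q_\theta$ from both sides.

Suppose that $H(r)=O(1/r)$. Then $T$ is bounded, so there is $L>0$ with $H(r)\le L/r$ for all $r>0$. Minimal $(L/h_j)$-nets $T_j$ are admissible, and $\sum_jd_j(t,T_j)\le4L/u$. Let $\cS=S\times\{u+H(r)/u\}$, where $S$ is a minimal $r$-net. Its total cost is at most $1$, so
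\begin{equation}\label{up}
Q_\theta\le u+\frac{H(r)}u+\theta\Big(ur+\frac{4L}u\Big)\qquad\text{for all }r>0 .
\end{equation}

Next let $T$ be arbitrary, and suppose that $Q_\theta<u+x$ with $x>0$. For a finite set $F$, choose $\cT$ and $\cS$ as in \eqref{env} with $b=u+x$, and discard the pairs with $a>u+x$. Each remaining pair has cost between $e^{-ux-x^2/2}$ and $1$. Thus $a\ge u$ and $\card\cS\le e^{ux+x^2/2}$. Since $\rho_\cT\ge ud$, the set $F$ is covered by $\card\cS$ balls of radius $x/(\theta u)$. Hence a subset of $T$ with mutual distances greater than $2x/(\theta u)$ has at most $e^{ux+x^2/2}$ points. Taking a maximal such subset, we get
\begin{equation}\label{low}
Q_\theta<u+x\quad\Longrightarrow\quad H\Big(\frac{2x}{\theta u}\Big)\le ux+\frac{x^2}2 .
\end{equation}

(i) If $H(r)=O(1/r)$, then \eqref{up} with $r=1/u$ bounds $Q_{16}-u$ uniformly for $u\ge\sqrt2$. Theorem \ref{main}(ii) then gives \eqref{bor}. Conversely, assume \eqref{bor}. Since $3e^{-(u+3)^2/2}<e^{-p-1}$, the lower bound in Theorem \ref{main}(ii) forces $Q_{\theta_0}\le u+K+3$. Now \eqref{low} with $x=K+4$ and $u\to\infty$ gives $H(r)=O(1/r)$.

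(ii) The upper estimate is \eqref{up} with $r=u^{-2}$. For the lower one, let $x=c'(2\log u)^\beta/u$ with $0<c'<c$. Then $H(2x/(\theta u))\sim c(2\log u)^\beta$, while $ux+x^2/2\sim c'(2\log u)^\beta$. By \eqref{low}, $Q_\theta\ge u+x$ for large $u$.
\end{proof}

\subsection{Processes with mixed tails}

Let $\delta_1,\dots,\delta_n$ be distances on $T$, and let $\alpha_1,\dots,\alpha_n>0$. Consider the condition
\begin{equation}\label{mixed}
\PP\Big(|X_s-X_t|>\sum_{i\le n}x^{1/\alpha_i}\delta_i(s,t)\Big)\le2e^{-x},\qquad s,t\in T,\ x\ge0 .
\end{equation}
This is the setting of \cite{HS}, and it includes the Bernstein-type increments of \cite{Dir,Tbook}. With $\alpha=\max\{1,\alpha_1,\dots,\alpha_n\}$, the formulas
$$h_k=2^{k\alpha}p,\qquad d_k=\sum_{i\le n}h_k^{1/\alpha_i}\delta_i,\qquad A=2^{\alpha/\min_i\alpha_i}$$
define a scale for every $p\ge1$.

\begin{corollary}
Let $G_s$ and $w$ be as in Theorem \ref{general}, and form $\Gamma_\theta(w)$ with this scale. Every process that satisfies \eqref{mixed} and $\PP(|X_s|>a)\le G_s(a)$ for all $s$ and $a$ has
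$$\PP\Big(\sup_{t\in T}|X_t|>\Gamma_{2A^3}(w)\Big)\le e^{-p}+e^{-3p}.$$
For each $0<u<\Gamma_{1/(28A^3)}(w)$, some such process has $\PP(\sup_t|X_t|\ge u)=e^{-p}$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{general}(i). For the lower bound, apply Theorem \ref{general}(ii) to the scale $(h_k,d_k/A)$ with $b=u$. The resulting process satisfies \eqref{mixed} for $x\le p$, because it vanishes outside an event of probability $e^{-p}$. For $h_{k-1}<x\le h_k$, the threshold in \eqref{mixed} is at least $d_{k-1}(s,t)\ge d_k(s,t)/A$. It is therefore exceeded with probability at most $2e^{-h_k}\le2e^{-x}$.
\end{proof}

\section{Discussions}

Theorems \ref{main} and \ref{general} show that a weighted union bound over centers, followed by chaining around them, is optimal once a constant rescaling of the distances is allowed. The lower bounds concern the worst process in the class. No such bound can hold for every member, since the class contains the zero process.

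The two sides use different values of $\theta$. When the chaining term dominates, for example when the only effective marginal constraint is that the process vanishes at one point, we determine the supremum only up to a constant factor. The additional precision appears when the marginal term dominates, as in Theorem \ref{borell}. We have not tried to optimize the constants $16$ and $\theta_0$.

Finally, the converse in Theorem \ref{general} is proved for all boundaries $b$ when the distances $d_k$ are proportional with $A=2$, and for constant boundaries for a general scale. We do not know whether it holds for arbitrary boundaries and arbitrary scales.

\end{document}
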